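\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\title{Convergence and Limits of Incremental Multiplicative Algorithms for
Statistical Tomographic Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when \textsc{ramla} and string-averaging \textsc{em} converge, and to
which image, if the likelihood has many maximizers and the stepsizes satisfy only
$\lambda_k\to0$ and $\sum\lambda_k=\infty$. For every system matrix and all
emission data outside an algebraic hypersurface, every nonincreasing stepsize
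sequence gives convergent iterates. Convergence for all matrices and all data
holds if and only if $\sum\lambda_k^3<\infty$; necessity is shown by one problem
with five pixels. When $\sum\lambda_k^2=\infty$, the algorithms minimize an
explicit linear function of the image over the maximum likelihood set. If that
minimizer is unique, it is a sparse vertex that depends neither on the starting
image nor on the use of standard total variation superiorization.
\end{abstract}

\section{Introduction}

Tomographic data acquired with few views and few photons are at once incomplete
and inconsistent. No image reproduces the counts exactly, and many images may
explain them equally well. What is reconstructed then depends on the algorithm as
well as on the statistical model, so one needs to know whether the algorithm
settles on an image and which image that is.

For \textsc{em}~\cite{shv82}, convergence to a maximum likelihood image has long
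been known without any uniqueness assumption~\cite{cst84,vsk85}. Its incremental
version \textsc{os-em}~\cite{hul94} is much faster but need not converge on noisy
data. \textsc{ramla}~\cite{brp96} introduced vanishing stepsizes $\lambda_k$ to
repair this, and it was followed by \textsc{bsrem}~\cite{dey01,ahf03},
\textsc{drama}~\cite{tak03,hed05} and the string-averaging method
\textsc{saem}~\cite{hcc14}. Consistent data are well understood~\cite{byr98}. For
inconsistent data, the best convergence theorems we know assume a strictly convex
objective and $\sum\lambda_k^2<\infty$; see~\cite{hed05}
and~\cite[Theorem~V.8]{hcc14}. The first assumption fails whenever there are more
pixels than rays.

Helou, Zibetti and Miqueles~\cite{hzm16} proposed to superiorize these methods,
that is, to perturb them so as to favor images of low total variation. They
pointed out that the case of interest is the one with several optima, and that
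the available analysis does not reach it. They therefore changed the scaling, and
proved convergence of the objective values for the new method. Convergence of the
original iterations, and the identity of their limit, were left open.

In the present paper we answer these questions for the original iterations. It
turns out that the algorithms already have a secondary criterion of their own,
created by the noise in the data, with which any superiorization has to compete.

\subsection{Maximum Likelihood Models}

Let $R=(r_{ij})\in\R_+^{m\times n}$ be a system matrix without zero rows or
columns, and let $b\in\R^m_+$ be the counts. The \emph{emission problem} is to
minimize
\begin{equation}\label{eq:em}
 f(x)=\sum_{i=1}^m w_i\{(Rx)_i-b_i\log(Rx)_i\}
\end{equation}
over $\R^n_+$. The weights $w_i$ are positive, and usually equal. The solution
set $X^*$ is a nonempty polytope. For inconsistent data it is a single point if
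$R$ and all of its submatrices have full rank~\cite{byr93}, but tomographic
matrices have dependent rows. With strip integrals, for instance, the bins of
every view add up to the same total activity.

Some of our results hold for general smooth convex sums. They apply to penalized
likelihoods and to the convex transmission model of~\cite{hzm16}, provided that
the iterates are bounded.

\subsection{Results and Related Work}

Suppose that $\lambda_k\to0$ and $\sum\lambda_k=\infty$. For the emission problem
we prove the following.
\begin{enumerate}
\item The iterates approach $X^*$. If $\sum\lambda_k^2=\infty$, they approach the
face of $X^*$ on which an explicit linear function $\ip cx$ is smallest
(Theorem~\ref{th:select}).
\item They converge for all data if $\sum\lambda_k^3<\infty$
(Theorem~\ref{th:cubic}).
\item For every $R$ and all $b$ outside an algebraic hypersurface, they converge
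whenever the stepsizes are nonincreasing, however slowly they decay
(Theorem~\ref{th:generic}).
\item There is one pair $(R,b)$ for which \textsc{ramla} diverges from almost
every starting image, for every stepsize sequence with $\sum\lambda_k^3=\infty$
(Theorem~\ref{th:div}).
\end{enumerate}
Items 1 to 3 remain true, with the same $c$, under the standard total variation
superiorization. Scaled superiorization steps change the selected face only once
they are of order $\lambda_k^2$.

The Kullback--Leibler distance has served as a Lyapunov function for these
algorithms since~\cite{cst84,vsk85}. Our way of passing from a descent inequality
to a selection rule is adapted from bilevel
optimization~\cite{cab05,sol07,hes17}. A drift toward weighted $\ell_1$
minimizers, caused by second order terms in the stepsize, is known for stochastic
gradient descent with label noise on quadratically parametrized
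models~\cite{hao21,lwa22}; see also~\cite{eve23}. Item~1 is a deterministic
counterpart for string-averaged likelihood maximization. We know of no published
version of items 2 to 4.

\section{Algorithm Description}

Let $f_1,\dots,f_P$ be convex functions with locally Lipschitz gradients on an
open convex set $U\subset\R^n$. Partition $\{1,\dots,P\}$ into strings
$S_1,\dots,S_s$, with weights $\omega_l>0$ that sum to one. We minimize
\[
 f:=\sum_{l=1}^s\omega_l\sum_{t\in S_l}f_t
\]
over $U\cap\R^n_+$, and assume that the solution set $X^*$ is nonempty and
compact. The optimal value is $f^*$.

In the emission problem the rays are partitioned into blocks $I_t$, and
$f_t(x)=\sum_{i\in I_t}\{(Rx)_i-b_i\log(Rx)_i\}$. The set $U$ consists of those
$x$ with $(Rx)_i>0$ whenever $b_i>0$. This gives~\eqref{eq:em}, where $w_i$ is
the weight of the string that uses ray $i$.

Throughout, $\lambda_k>0$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. The
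letters $C$ and $\mu$ denote positive constants, and $\{\epsilon_k\}$ denotes a
nonnegative summable sequence. All three may change from line to line.

\subsection{String-Averaging Expectation Maximization}

Fix $p_j>0$ and let $D(x):=\diag(x_j/p_j)$. The customary choice is
$p_j=\sum_ir_{ij}$. Given $x$ and $\lambda$, each string starts from $y=x$ and
performs
\begin{equation}\label{eq:sub}
 y\leftarrow y-\lambda D(y)\nabla f_t(y)
\end{equation}
once for each of its indices $t$. We write $\mathcal O(\lambda,x)$ for the
$\omega$-weighted mean of the $s$ end points. The superiorized \textsc{saem}
iteration is
\begin{equation}\label{eq:alg}
 x^{k+1/2}=\mathcal O(\lambda_k,x^k),\qquad x^{k+1}=x^{k+1/2}+s^k.
\end{equation}
With one string and $s^k=0$ this is block \textsc{ramla}. If in addition each
block is a single ray, it is \textsc{ramla}. Except in Sections~\ref{sec:generic}
and~\ref{sec:div}, the order within each string may change arbitrarily with $k$.

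As in~\cite{hzm16}, we assume that the algorithm maintains positivity: all
iterates and subiterates have positive entries. For emission data,
step~\eqref{eq:sub} preserves positivity if $\lambda\sum_{i\in I_t}r_{ij}<p_j$
for all $j$. With the customary $p_j$ this holds for all $\lambda<1$. We also
assume that
\begin{equation}\label{eq:K}
 \text{all iterates and subiterates lie in a compact set }\K\subset U\cap\R^n_+.
\end{equation}
We may take $\K$ to be convex and to contain $X^*$. For the emission problem,
\eqref{eq:K} is automatic.

\begin{prop}\label{pr:bounded}
In the emission problem, \eqref{eq:K} holds if
$\|s^k\|\le(o(\lambda_k)+\epsilon_k)(1+\|x^{k+1/2}\|)$.
\end{prop}
\begin{proof}
Step~\eqref{eq:sub} multiplies each pixel by at least $1-C\lambda$. For large $k$
every subiterate is therefore at least $x^k/2$. The step changes
$M(y):=\sum_jp_jy_j$ by $\lambda\sum_{i\in I_t}(b_i-(Ry)_i)$. Hence $M$ is at
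most $M(x^k)+C\lambda_k$ at the subiterates, and
$M(x^{k+1/2})\le(1-\mu\lambda_k)M(x^k)+C\lambda_k$. Including $s^k$, we get
\[
 1+M(x^{k+1})\le(1+\epsilon_k)\max\{1+M(x^k),C\},
\]
which proves boundedness.

Now let $b_i>0$. The step that uses ray $i$ replaces $(Ry)_i$ by at least
$(1-C\lambda)(Ry)_i+\lambda b_i\min\{r_{ij}/p_j:r_{ij}>0\}$. So for large $k$,
\[
 (Rx^{k+1})_i\ge(1-C\lambda_k)(Rx^k)_i+\mu\lambda_k-\epsilon_k ,
\]
and $\liminf(Rx^k)_i\ge\mu/C>0$.
\end{proof}

\subsection{Superiorization Sequences}

We consider three kinds of sequence $\{s^k\}$.

It is \emph{relatively summable} if $\sum_k\max_j|s^k_j|/x^{k+1/2}_j<\infty$.
This includes the unperturbed algorithm.

It is \emph{scaled} if $s^k=-\beta_kD(x^{k+1/2})\tilde\nabla r(x^{k+1/2})$, where
$r:\R^n\to\R$ is convex, $\tilde\nabla r$ is a subgradient, and
$0\le\beta_k=o(\lambda_k)$.

For the third kind, arrange the pixels in a periodic square array and let
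\[
 TV(x):=\sum_{i,j}\sqrt{(x_{i,j}-x_{i-1,j})^2+(x_{i,j}-x_{i,j-1})^2}.
\]
The sequence is \emph{diffusive with amplitudes $\gamma_k$} if $x^{k+1}$ is
reached from $x^{k+1/2}$ by finitely many moves of total length at most
$\gamma_k$, each a nonpositive multiple of a subgradient of $TV$ at one of the
two ends of the move. Given positivity, all three schemes of~\cite{hzm16} are
diffusive. In the \emph{standard procedure}, which is~\cite[Algorithm~2]{hzm16}
and comes from~\cite{gah14}, the amplitudes decay geometrically.

The obstacle noted in~\cite{hzm16} is that a small perturbation may still be
large compared with a pixel that tends to zero. For the standard procedure this
cannot persist, because total variation steps move activity from bright pixels to
dark ones.

\begin{prop}\label{pr:diff}
Let $\Lambda_k:=\lambda_0+\dots+\lambda_k$. A diffusive sequence is relatively
summable if $\sum_k\gamma_ke^{C\Lambda_k}<\infty$ for every $C$. In particular,
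the standard procedure is relatively summable.
\end{prop}
\begin{proof}
By~\eqref{eq:K} there is a $C$, now fixed, with
$x^{k+1/2}\ge e^{-C\lambda_k}x^k$ for all $k$. The vectors
$u^k:=e^{C\Lambda_{k-1}}x^k$ satisfy
\begin{equation}\label{eq:u}
 u^{k+1}\ge u^k+e^{C\Lambda_k}s^k .
\end{equation}
The last term is absolutely summable, so each $u^k_j$ has a limit in
$[0,\infty]$. The same limit is that of $e^{C\Lambda_k}x_j^{k+1/2}$. Let $A$ be
the set of pixels for which it is zero, and suppose that $A$ is not empty.

For large $k$, at every image $y$ within distance $\gamma_k$ of $x^{k+1/2}$, each
pixel in $A$ is strictly smaller than each pixel outside $A$. Raising all pixels
of $A$ by the same small amount then does not increase $TV$. So the entries in
$A$ of any subgradient of $TV$ at $y$ have a nonpositive sum, and
$\sum_{j\in A}s^k_j\ge0$. By~\eqref{eq:u}, the positive numbers
$\sum_{j\in A}u^k_j$ are eventually nondecreasing. This is a contradiction.

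Thus $x_j^{k+1/2}\ge\mu e^{-C\Lambda_k}$ for all $j$, which proves the first
claim. The second follows because $\Lambda_k=o(k)$.
\end{proof}

Section~\ref{sec:trap} shows that summability of $\{\gamma_k\}$ alone is not
enough.

\section{Theoretical Convergence Analysis}

\subsection{Selection Among the Optima}

For $z\ge0$ and $x>0$, define
\[
 \KL(z,x):=\sum_jp_j\{z_j\log(z_j/x_j)-z_j+x_j\}.
\]
On $\K$ we have $\KL(z,x)\ge\mu\|z-x\|^2$. Moreover $\KL(z,x)\to0$ as $x\to z$
with $z$ fixed, even if $z$ has zero entries.

Let $B_t(z,y):=f_t(z)-f_t(y)-\ip{\nabla f_t(y)}{z-y}$. The function
$B_t(\cdot,y)$ is nonnegative on $U$. Evaluating it after a gradient step from
$z$ with a small fixed stepsize gives
\begin{equation}\label{eq:coco}
 B_t(z,y)\ge\mu\|\nabla f_t(z)-\nabla f_t(y)\|^2\qquad(y,z\in\K).
\end{equation}
If $y,z\in X^*$, the weighted sum of the $B_t(z,y)$ is
$-\ip{\nabla f(y)}{z-y}\le0$. So each $\nabla f_t$ has a constant value $g^t$ on
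$X^*$. The constant value $g$ of $\nabla f$ satisfies $g\ge0$, and $g_jz_j=0$ for
$z\in X^*$. We define the vector $c$ by
\begin{equation}\label{eq:c}
 c_j:=\frac1{2p_j}\sum_{l=1}^s\omega_l
 \Bigl\{\sum_{t\in S_l}(g^t_j)^2-\Bigl(\sum_{t\in S_l}g_j^t\Bigr)^2\Bigr\}.
\end{equation}
For \textsc{ramla}, at every pixel used by some solution, this reads
\begin{equation}\label{eq:cramla}
 c_j=\frac1{2p_j}\sum_{i=1}^mr_{ij}^2\Bigl(1-\frac{b_i}{(Rz)_i}\Bigr)^2,
 \qquad z\in X^*,
\end{equation}
where the quotient is zero if $b_i=0$. It measures the noise that remains
unexplained along the rays through pixel $j$. The next result says that one cycle
behaves like a descent step for $f+\lambda\ip c\cdot$.

\begin{prop}\label{pr:key}
For all large $k$ and all $z\in X^*$,
\[
 \KL(z,x^{k+1/2})\le\KL(z,x^k)-\lambda_k\bigl(f(x^k)-f^*\bigr)
 -\lambda_k^2\ip c{x^k-z}+C\lambda_k^3 .
\]
\end{prop}
\begin{proof}
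Drop the index $k$. Let $y^t=x+O(\lambda)$ be the subiterate at which $f_t$ is
used. Put $h^t:=\nabla f_t(y^t)$, $h:=\sum_l\omega_l\sum_{t\in S_l}h^t$ and
$\delta:=\max_t\|h^t-g^t\|$; note that $\delta$ is bounded. The cycle multiplies
pixel $j$ by $\rho_j=\sum_l\omega_l\prod_{t\in S_l}(1-\lambda h_j^t/p_j)$.
Expanding the products gives
\[
 p_j(\rho_j-1)=-\lambda h_j-\lambda^2c_j+O(\lambda^2\delta+\lambda^3).
\]
The change in $\KL(z,\cdot)$ is exactly
\[
 \sum_jp_j(x_j-z_j)(\rho_j-1)+\sum_jp_jz_j(\rho_j-1-\log\rho_j).
\]
Where $z_j>0$ we have $g_j=0$, so $\rho_j-1=O(\lambda\delta+\lambda^2)$. The
second sum is thus $O(\lambda^2\delta+\lambda^3)$, and the change equals
\[
 -\lambda\ip h{x-z}-\lambda^2\ip c{x-z}+O(\lambda^2\delta+\lambda^3).
\]
Next, $\ip{h^t}{x-z}=f_t(x)-f_t(z)+B_t(z,y^t)-B_t(x,y^t)$, and
$B_t(x,y^t)=O(\lambda^2)$. By~\eqref{eq:coco},
\[
 \ip h{x-z}\ge f(x)-f^*+\mu\delta^2-C\lambda^2 .
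\]
It remains to note that $-\mu\lambda\delta^2+C\lambda^2\delta\le
C^2\lambda^3/(4\mu)$.
\end{proof}

We will use such inequalities through the following fact.

\begin{prop}\label{pr:desc}
Let $Z\subset\K$ be nonempty and compact, and let $\alpha_k>0$ with
$\sum\alpha_k=\infty$. Suppose that for all large $k$ and all $z\in Z$,
\[
 \KL(z,x^{k+1})\le\KL(z,x^k)-a_k+\epsilon_k,
\]
where $a_k\to0$. Suppose also that for each $\eta>0$ there is $\delta>0$ such
that $a_k\ge\delta\alpha_k$ for all large $k$ with $\dist(x^k,Z)\ge\eta$. Then
$\dist(x^k,Z)\to0$.
\end{prop}
\begin{proof}
Let $V_k:=\min_{z\in Z}\KL(z,x^k)$, so that $V_{k+1}\le V_k-a_k+\epsilon_k$.
Fix $\varepsilon>0$. Since $V_k\to0$ along any subsequence of iterates that
converges to a point of $Z$, there is $\eta>0$ such that $V_k\ge\varepsilon$
implies $\dist(x^k,Z)\ge\eta$. For such $k$, if large, $a_k\ge\delta\alpha_k$.
Hence $V_k<\varepsilon$ infinitely often. If $k'$ is the last index before $k$ at
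which this happens, then
$V_k\le\varepsilon+|a_{k'}|+\sum_{i\ge k'}\epsilon_i$. So
$\limsup V_k\le\varepsilon$. Finally, $V_k\ge\mu\dist(x^k,Z)^2$.
\end{proof}

\begin{theo}\label{th:select}
Let $\{s^k\}$ be scaled, or let it be relatively summable and put $\beta_k=0$ and
$r=0$. Set $\alpha_k:=\lambda_k^2+\beta_k$.
\begin{enumerate}
\item[(a)] We have $\dist(x^k,X^*)\to0$.
\item[(b)] If $\sum\alpha_k<\infty$, then $\{x^k\}$ converges.
\item[(c)] If $\sum\alpha_k=\infty$ and $\beta_k/\alpha_k\to\theta$, then every
cluster point of $\{x^k\}$ minimizes
$\psi(x):=(1-\theta)\ip cx+\theta r(x)$ over $X^*$.
\end{enumerate}
\end{theo}
\begin{proof}
A relatively summable perturbation changes $\KL(z,\cdot)$ by at most
$\epsilon_k$. A scaled one changes it by
\[
 -\beta_k\ip{\tilde\nabla r(x^{k+1/2})}{x^{k+1/2}-z}+O(\beta_k^2)
 \le-\beta_k\bigl(r(x^k)-r(z)\bigr)+C\lambda_k\beta_k .
\]
With Proposition~\ref{pr:key}, we obtain for all $z\in X^*$ and large $k$
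\begin{multline}\label{eq:master}
 \KL(z,x^{k+1})\le\KL(z,x^k)-\lambda_k\bigl(f(x^k)-f^*\bigr)
 -\lambda_k^2\ip c{x^k-z}\\
 -\beta_k\bigl(r(x^k)-r(z)\bigr)+C\lambda_k\alpha_k+\epsilon_k .
\end{multline}

(a) Since $\alpha_k=o(\lambda_k)$, Proposition~\ref{pr:desc} applies with
$Z=X^*$, the weights $\lambda_k$, and $a_k=\lambda_k(f(x^k)-f^*)-C\alpha_k$.

(b) By~\eqref{eq:master}, $\KL(z,x^k)$ converges for every $z\in X^*$. If $z$ is
a cluster point, the limit is zero, and so $x^k\to z$.

(c) Let $Z$ be the set of minimizers of $\psi$ on $X^*$, and $\psi^*$ the minimum.
For $z\in Z$, inequality~\eqref{eq:master} has the form required in
Proposition~\ref{pr:desc}, with
\[
 a_k=\lambda_k\bigl(f(x^k)-f^*\bigr)+\alpha_k\bigl(\psi(x^k)-\psi^*-o(1)\bigr).
\]
On the compact set $\{x\in\K:\dist(x,Z)\ge\eta\}$, the continuous function
$\max\{f-f^*,\psi-\psi^*\}$ is positive, hence at least $2\delta$ for some
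$\delta>0$. Whichever term attains the maximum, we get $a_k\ge\delta\alpha_k$ for
large $k$, because $f\ge f^*$ and $\alpha_k=o(\lambda_k)$.
\end{proof}

So the criterion $r$ is ignored when $\beta_k=o(\lambda_k^2)$ and
$\sum\lambda_k^2=\infty$, even if $\sum\beta_k=\infty$. The linear criterion that
takes its place favors sparse images.

\begin{coro}\label{co:vertex}
Consider the emission problem with $\sum\lambda_k^2=\infty$. If $\ip c\cdot$ has
a unique minimizer on $X^*$, then $\{x^k\}$ converges to it from every starting
image, with or without the standard superiorization. The limit has at most
$\operatorname{rank}R$ nonzero pixels.

Suppose that there is one string, and that each pixel $j$ used by some solution
has $g_j^t\ne0$ for some $t$. Then the minimizer is unique for almost every
choice of $(p_1,\dots,p_n)$.
\end{coro}
\begin{proof}
Convergence follows from Propositions~\ref{pr:bounded} and~\ref{pr:diff} and
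Theorem~\ref{th:select}(c). The polytope $X^*$ is cut out of $\R^n_+$ by fixing
$\sum_iw_i(Rx)_i$ and the values $(Rx)_i$ with $b_i>0$. So its vertices have at
most $\operatorname{rank}R$ nonzero entries.

In the second situation, $c_j=\sum_t(g^t_j)^2/(2p_j)$ at the pixels in question,
and the numerators are positive and independent of $p$. Uniqueness can fail only
if $c$ is orthogonal to the difference of two distinct vertices.
\end{proof}

\subsection{Convergence for All Data}

When the selected face is not a point, the iterates could still move inside it.
They do not if the third order terms are summable.

\begin{theo}\label{th:cubic}
Suppose that $f(x)-f^*\ge\mu\dist(x,X^*)^2$ on $\K$, as is always the case in the
emission problem. If $\{s^k\}$ is relatively summable and
$\sum\lambda_k^3<\infty$, then $\{x^k\}$ converges to a point of $X^*$.
\end{theo}
\begin{proof}
By Theorem~\ref{th:select}(b), we may assume that $\sum\lambda_k^2=\infty$. Let
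$z$ be a cluster point. It minimizes $\ip c\cdot$ on $X^*$, so
$\ip c{z-x^k}\le\|c\|d_k$, where $d_k:=\dist(x^k,X^*)$. Since
$-\mu\lambda_kd_k^2+\|c\|\lambda_k^2d_k\le C\lambda_k^3$,
inequality~\eqref{eq:master} shows that $\KL(z,x^k)$ converges. Its limit is
zero.

For the emission problem, let $R'$ consist of the rows with $b_i>0$, and fix
$z\in X^*$. Then $X^*=\{x\ge0:R'x=R'z,\ \ip gx=0\}$. On $\K$ we have
$0\le\ip gx\le C$ and $f(x)-f^*\ge\ip gx+\mu\|R'(x-z)\|^2$. The growth condition
now follows from Hoffman's theorem~\cite{hof52}: the distance to a nonempty
polyhedron is at most a constant times the violation of its constraints.
\end{proof}

The same verification works for a transmission likelihood whose terms have
positive second derivatives in $(Rx)_i$, and it allows a convex quadratic
penalty.

\subsection{Convergence for Generic Data}\label{sec:generic}

We now remove every condition on the rate of decay of the stepsizes. The
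criterion $\ip c\cdot$ is the first of a sequence of linear criteria that act at
the orders $\lambda^2,\lambda^3,\dots$, each on the face selected by the previous
ones. The proof shows that, for generic data, all other motion has finite length.

\begin{theo}\label{th:generic}
In the emission problem, fix $R$, the blocks, the strings, their weights and $p$.
There is a nonzero polynomial $\mathcal P$ on $\R^m$ with the following property.
If $\mathcal P(b)\ne0$, the order within each string is fixed, $\{s^k\}$ is
relatively summable and $\sum|\lambda_{k+1}-\lambda_k|<\infty$, then
\[
 \sum_k\|x^{k+1}-x^k\|<\infty .
\]
In particular, for every nonincreasing stepsize sequence and every starting
image, $\{x^k\}$ converges to a maximum likelihood image.
\end{theo}

We first describe the exceptional data. For $u\in\R^m$ near zero, define the
analytic map $\Phi$ by
\[
 \Phi_j(u):=p_j\log\sum_l\omega_l\prod_{t\in S_l}
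 \Bigl(1-\frac1{\omega_lp_j}\sum_{i\in I_t}r_{ij}u_i\Bigr).
\]
It satisfies $\Phi(0)=0$ and $\Phi'(0)=-R^T$, and \emph{it does not depend on
$b$}. Put $u^k_i:=\lambda_kw_i(1-b_i/(Ry)_i)$, where $y$ is the subiterate at
which ray $i$ is used in cycle $k$. Then, exactly,
\begin{equation}\label{eq:Phi}
 p_j\log x_j^{k+1/2}-p_j\log x_j^k=\Phi_j(u^k).
\end{equation}

Let $J$ be a set of pixels, $R_J$ the matrix of the corresponding columns, and
$E$ their span. Split $\Phi_J=\Phi^{\mathrm{ran}}+\Phi^{\ker}$ according to the
orthogonal decomposition $\R^J=\ran R_J^T\oplus\ker R_J$. Let $\Pi$ be the
orthogonal projection onto $E^\perp=\ker R_J^T$. We apply the Lyapunov--Schmidt
reduction. By the inverse function theorem, $(\Pi u,\Phi^{\mathrm{ran}}(u))$ are
analytic coordinates near $u=0$. Write $\Phi^{\ker}$ in these coordinates, and
let $\kappa_J$ be the germ on $E^\perp$ obtained by setting the second coordinate
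to zero. As $\Phi^{\ker}$ has zero derivative at the origin,
\begin{equation}\label{eq:LS}
 \|\Phi^{\ker}(u)-\kappa_J(\Pi u)\|\le C\|u\|\,\|\Phi^{\mathrm{ran}}(u)\| .
\end{equation}

Now let $b>0$. Then $Rz$ has the same value $y^*$ for all $z\in X^*$. Put
$e_i:=w_i(1-b_i/y_i^*)$, so that $g=R^Te$. From now on $E$ is the span of the
columns used by some solution. Then $y^*\in E$ and $e\in E^\perp$. We call $b$
\emph{generic} if the following hold.
\begin{enumerate}
\item[(G1)] The vector $y^*$ lies in no proper subspace of $E$ spanned by columns
of $R$.
\item[(G2)] The vector $e$ is orthogonal to no column of $R$ outside $E$.
\item[(G3)] For every $J$ whose columns span $E$, either $\kappa_J$ vanishes
identically, or its lowest order nonzero homogeneous term does not vanish at $e$.
\end{enumerate}
For a fixed $E$, each condition excludes only a proper algebraic subset of the
$m$-dimensional space $E\times E^\perp$ of pairs $(y^*,e)$. There are finitely
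many possible $E$, and $b_i=y_i^*(1-e_i/w_i)$ is a polynomial function of the
pair. So the positive nongeneric data lie in a semialgebraic set of dimension
less than $m$. We choose $\mathcal P\ne0$ to vanish on this set and on the
coordinate hyperplanes.

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Let $b$ be generic and put $\delta^k:=x^{k+1/2}-x^k$. Since $\sum\|s^k\|<\infty$,
we have to show that $\sum\|\delta^k\|<\infty$. By Theorem~\ref{th:select}(a)
there are $z^k\in X^*$ with $x^k-z^k\to0$. Consequently
\begin{equation}\label{eq:uk}
 u^k=\lambda_k(e+o(1)).
\end{equation}
By (G1), the columns used by any one $z\in X^*$ span $E$. By compactness,
\begin{equation}\label{eq:pd}
 RD(z)R^T\text{ is positive definite on }E,\text{ uniformly in }z\in X^*.
\end{equation}

Let $J_0$ be the set of pixels whose columns lie in $E$. Then $g_j=0$ on $J_0$,
and $g_j>0$ outside $J_0$ by (G2). Call a set $J\subset J_0$ \emph{absorbing} if
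\[
 x^k_j\to0\quad\text{and}\quad\sum_k|\delta_j^k|<\infty
 \qquad\text{for every }j\notin J.
\]
The set $J_0$ is absorbing. Indeed, for $j\notin J_0$ we have $z_j^k=0$, and the
$\delta_j^k$ are eventually negative and have bounded partial sums. Fix a minimal
absorbing set $J$. The cluster points are supported in $J$, so its columns span
$E$.

\medskip\noindent\emph{Step 1: the projections move much less than the image.}
Since the order is fixed, we can write
$\mathcal O(\lambda,x)=x-\lambda\Psi(\lambda,x)$, where $\Psi$ is smooth near
$\{0\}\times X^*$ and $\Psi(0,x)=D(x)\nabla f(x)$. Let
$v^k:=R_{J_0}\Psi_{J_0}(\lambda_k,x^k)\in E$. Both $R(x^{k+1}-x^k)$ and
$R_J\delta^k_J$ are equal to $-\lambda_kv^k+O(\epsilon_k)$.

Let $H:=\diag(w_ib_i/(y_i^*)^2)$. Because $g=0$ on $J_0$, the derivative of
$R_{J_0}\Psi_{J_0}(0,\cdot)$ at $z\in X^*$ is $M(z)R$, where $M(z):=RD(z)R^TH$.
The derivative of $\Psi$ is uniformly continuous near $\{0\}\times X^*$, and
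$|\lambda_{k+1}-\lambda_k|$ is summable. Hence
\[
 v^{k+1}=v^k-\lambda_kM(z^k)v^k+o(\|\delta^k\|)+O(\epsilon_k).
\]
The operator $M(z)$ maps $E$ to itself and is self-adjoint for the inner product
$\ip\cdot{H\cdot}$. If $v\in E$ and $\ip v{HM(z)v}=0$, then $Hv$ is orthogonal to
the columns used by $z$, hence to $E$, and so $v=0$. Thus $M(z)$ is positive
definite on $E$, uniformly in $z\in X^*$. For large $k$ it follows that
\[
 \|v^{k+1}\|_H\le(1-\mu\lambda_k)\|v^k\|_H+o(\|\delta^k\|)+\epsilon_k .
\]
Summing, we obtain
\begin{equation}\label{eq:v}
 \sum_{k<K}\lambda_k\|v^k\|\le C+\sum_{k<K}o(\|\delta^k\|).
\end{equation}

\medskip\noindent\emph{Step 2: the remaining motion has a fixed direction.}
Let $d^k:=\Phi_J(u^k)$, with components $d^k_{\mathrm{ran}}$ and $d^k_{\ker}$.
By~\eqref{eq:Phi}, $\delta_J^k=D_kd^k$, where $D_k$ is diagonal with entries
$(1+o(1))x_j^k/p_j$. So $R_JD_kR_J^T-RD(z^k)R^T\to0$. Writing
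$d^k_{\mathrm{ran}}=R_J^T\eta$ with $\eta\in E$ and using~\eqref{eq:pd}, we get
for large $k$
\begin{equation}\label{eq:ran}
 \|d^k_{\mathrm{ran}}\|\le C\|R_JD_kd^k_{\mathrm{ran}}\|
 \le C\bigl(\lambda_k\|v^k\|+\|d^k_{\ker}\|\bigr)+\epsilon_k .
\end{equation}

If $\kappa_J$ vanishes identically, put $\alpha_k:=0$ and $a:=0$. Otherwise let
$q$ be the degree of its lowest order term, put $\alpha_k:=\lambda_k^q$, and let
$a\in\ker R_J$ be the value of that term at $e$. Then $a\ne0$ by (G3). In both
cases, \eqref{eq:LS} and~\eqref{eq:uk} give
\begin{equation}\label{eq:ker}
 d^k_{\ker}=\alpha_k(a+o(1))+O(\lambda_k\|d^k\|).
\end{equation}
From~\eqref{eq:ran} and~\eqref{eq:ker},
$\|d^k\|\le C(\lambda_k\|v^k\|+\alpha_k)+\epsilon_k$. We sum this, and
use~\eqref{eq:v} together with $\|\delta^k\|\le C\|d^k\|+\epsilon_k$. After the
terms $o(\|d^k\|)$ are absorbed on the left,
\begin{equation}\label{eq:len}
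 \sum_{k<K}\|d^k\|\le C(1+T_K),\qquad T_K:=\sum_{k<K}\alpha_k .
\end{equation}
If $\{T_K\}$ is bounded, the theorem follows.

\medskip\noindent\emph{Step 3: if $T_K\to\infty$, then $J$ is not minimal.}
Let $\ell^K:=(p_j\log x_j^K)_{j\in J}$. Relative summability
and~\eqref{eq:Phi} give $\ell^K=\sum_{k<K}d^k+O(1)$. By~\eqref{eq:ker}
and~\eqref{eq:len},
\begin{equation}\label{eq:drift}
 \ip\nu{\ell^K}/T_K\to\ip\nu a\qquad\text{for every }\nu\in\ker R_J .
\end{equation}
Let $F$ be the set of solutions supported in $J$, viewed in $\R^J$, and let $F'$
be the set of maximizers of $\ip a\cdot$ on $F$. If a subsequence of iterates
converges to $\bar x$ and $z\in F$, then $\ip{z-\bar x}{\ell^K}$ is bounded above
along it. By~\eqref{eq:drift}, $\ip{z-\bar x}a\le0$. So every cluster point lies
in $F'$.

Since $0\ne a\in\ker R_J$, no point of $F'$ is positive on all of $J$. As $F'$ is
convex, some pixel $j\in J$ vanishes on the whole of $F'$.

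Take again a subsequence converging to some $\bar x$. By (G1) there is
$\nu\in\ker R_J$ with $\nu_j=1$ whose other nonzero entries lie in the support of
$\bar x$. For small $\varepsilon>0$ we have
$\bar x+\varepsilon\nu\in F\setminus F'$, so $\ip\nu a<0$. Along the subsequence,
$\ip\nu{\ell^K}=\ell_j^K+O(1)$, and therefore $\ell_j^K/T_K$ has a negative
limit. By compactness, $\limsup_K\ell^K_j/T_K<0$.

Thus $x_j^k\le Ce^{-\mu T_k}\to0$ and $|\delta_j^k|\le Ce^{-\mu T_k}\|d^k\|$. We
group the indices $k$ by the integer part $N$ of $T_k$ and use~\eqref{eq:len}:
\[
 \sum_k|\delta_j^k|\le C\sum_{N\ge0}(1+N)e^{-\mu N}<\infty .
\]
So $J\setminus\{j\}$ is absorbing, which contradicts the choice of $J$.
\end{proof}

Counts are integers, so an exceptional set of measure zero would not by itself be
small for our purposes. An algebraic one is.

\begin{coro}
Let the $b_i$ be independent Poisson variables with means $N\bar b_i$, where
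$\bar b>0$ is fixed. With probability $1-O(N^{-1/2})$, the conclusion of
Theorem~\ref{th:generic} holds simultaneously for all the starting images,
stepsizes and perturbations allowed there.
\end{coro}
\begin{proof}
Each $b_i$ takes any given value with probability $O(N^{-1/2})$. View
$\mathcal P$ as a polynomial in $b_m$. By induction on $m$, its leading
coefficient vanishes with probability $O(N^{-1/2})$. Otherwise it has at most
$\deg\mathcal P$ roots.
\end{proof}

\subsection{Divergence}\label{sec:div}

Neither the cubic condition in Theorem~\ref{th:cubic} nor the restriction on the
data in Theorem~\ref{th:generic} can be dropped. Take five pixels and the vectors
\[
 a^l_j:=1+\cos\frac{2\pi(j-l)}5,
\]
with all indices modulo $5$. There are ten rays. For $l=0,\dots,4$ in turn,
\textsc{ramla} processes the row $a^{l-2}$ with count $0$, and then the row $a^l$
with count $2$. We use the customary scaling $p_j=10$ and no superiorization.
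Positivity holds for $\lambda_k<5$.

\begin{theo}\label{th:div}
If $\lambda_k<5$ and $\sum\lambda_k^3=\infty$, then for Lebesgue almost every
$x^0>0$ the iterates for this problem do not converge.
\end{theo}
\begin{proof}
Let $\eta_l(x):=\ip{a^l}x-1$. The vector $\eta$ lies in the three-dimensional
space $E$ spanned by the discrete Fourier modes $0,\pm1$. We have
$f=2\sum_l\{1+\eta_l-\log(1+\eta_l)\}$, so $X^*=\{x\ge0:\eta(x)=0\}$. This is a
polygon that is invariant under cyclic shifts, with center
$x^\circ:=(1/5,\dots,1/5)$. Put
\[
 \zeta:=e^{2\pi\mathrm i/5},\qquad \hat v:=\sum_j\zeta^{2j}v_j,\qquad
 \xi(x):=\widehat{\log x},\qquad T_K:=\sum_{k<K}\lambda_k^3 .
\]
Products and functions of vectors are taken entrywise.

By~\eqref{eq:cramla}, $c_j$ does not depend on $j$. So
$\ip c{x-z}=O(\|\eta(x)\|)$ for $z\in X^*$. Also $f-f^*\ge\mu\|\eta\|^2$ on $\K$.
Summing the inequality of Proposition~\ref{pr:key} therefore gives, along every
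orbit,
\begin{equation}\label{eq:res}
 \sum_{k<K}\lambda_k\|\eta(x^k)\|^2=O(T_K).
\end{equation}

\medskip\noindent\emph{Step 1: the third order drift.}
We claim that one cycle from $x$ changes $\xi$ by
\begin{equation}\label{eq:xi}
 \lambda^2Q(\eta(x))+\lambda^3G(\lambda,x),
\end{equation}
where $Q$ is smooth near $0$ in $E$, $G$ is smooth near $\{0\}\times X^*$, and
\begin{equation}\label{eq:QG}
 Q(0)=0,\qquad Q'(0)=0,\qquad G(0,x)=\frac{\zeta\hat x}{320}\quad(x\in X^*).
\end{equation}
Let $\tau:=\lambda/10$. Together, the five rays with count $0$ multiply all
pixels by the same number, so they do not contribute. The ray $a^l$ with count
$2$ multiplies the current subiterate $y^l$ by $1+\tau\sigma_la^l$, where
$\sigma_l:=2/\ip{a^l}{y^l}-1$. We have $\widehat{a^l}=0$,
$\widehat{(a^l)^2}=\frac54\zeta^{2l}$ and $\widehat{(a^l)^3}=C_3\zeta^{2l}$ for a
constant $C_3$. Thus the change in $\xi$ is
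\[
 \sum_l\zeta^{2l}\Bigl(-\frac58\tau^2\sigma_l^2
 +\frac{C_3}3\tau^3\sigma_l^3\Bigr)+O(\tau^4).
\]
This has the form~\eqref{eq:xi}, with $Q$ proportional to
$\sum_l\zeta^{2l}(2/(1+\eta_l)-1)^2$. The assertions about $Q$ hold because
$\sum_l\zeta^{2l}=0$, and $\hat\eta=0$ on $E$.

For $x\in X^*$ we have $y^l=x(1+\tau W^l)+O(\tau^2)$, where
\[
 W^l=\sum_{i=0}^{l-1}a^i-\sum_{i=0}^{l}a^{i-2}=a^{l-1}-a^{-1}-a^{-2}.
\]
Hence $\sigma_l^2=1-4\tau\ip{a^lW^l}x+O(\tau^2)$ and $\sigma_l^3=1+O(\tau)$.
Expanding the cosines gives
\[
 \sum_l\zeta^{2l}a^l=0\qquad\text{and}\qquad
 \sum_l\zeta^{2l}a_j^la_j^{l-1}=\frac54\zeta^{2j+1}.
\]
So the change in $\xi$ is $\frac{25}8\tau^3\zeta\hat x+O(\tau^4)$, which
proves~\eqref{eq:QG}.

\medskip\noindent\emph{Step 2: the only possible limit is the center.}
Suppose that $x^k\to z$. Then $z\in X^*$ by Theorem~\ref{th:select}(a).
By~\eqref{eq:res} and $\lambda_k\to0$, the terms $\lambda_k^2Q(\eta(x^k))$ add up
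to $o(T_K)$. So $\xi(x^K)/T_K\to\zeta\hat z/320$.

The shifted image $z'_j:=z_{j-3}$ lies in $X^*$, and $\widehat{z'}=\zeta\hat z$.
The difference $z'-z$ contains only the modes $\pm2$. By Parseval's identity,
\[
 \frac{\ip{z'-z}{\log x^K}}{T_K}
 =\frac25\re\Bigl(\overline{(\zeta-1)\hat z}\,\frac{\xi(x^K)}{T_K}\Bigr)
 \to\frac{|\hat z|^2}{800}\Bigl(1-\cos\frac{2\pi}5\Bigr).
\]
The numerator on the left is bounded above. Hence $\hat z=0$, that is,
$z=x^\circ$.

\medskip\noindent\emph{Step 3: the center repels.}
Near $x^\circ$, the pair $(\eta,\xi)\in E\times\mathbb C$ is a smooth system of
coordinates, and $\xi=5\hat x$ to first order. By~\eqref{eq:QG}, the derivative
$\partial_\xi G$ at $\lambda=0$, $x=x^\circ$ is multiplication by $\zeta/1600$.
This number has positive real part.

One cycle changes $\eta$ by $\lambda N(\lambda,\eta,\xi)$, where $N$ is smooth.
Since $\nabla f=0$ on $X^*$, we have $N(0,0,\xi)=0$, and so
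$\partial_\xi N=O(\lambda+\|\eta\|)$. Also $\partial_\eta N(0,0,0)=-A^2/25$,
where the symmetric matrix $A=(a^l_j)$ is invertible on $E$.

Fix a small coordinate ball $\mathcal N$ around $x^\circ$, and let $k_0$ be
large. Consider two orbits, with coordinates $(\eta^k,\xi^k)$ and
$(\tilde\eta^k,\tilde\xi^k)$, that stay in $\mathcal N$ for all $k\ge k_0$. Put
\[
 u_k:=\|\eta^k-\tilde\eta^k\|,\qquad v_k:=|\xi^k-\tilde\xi^k|,\qquad
 \varrho_k:=\lambda_k+\|\eta^k\|+\|\tilde\eta^k\|.
\]
The derivative estimates above, together with $Q'(0)=0$, give
\begin{align*}
 u_{k+1}&\le(1-\mu\lambda_k)u_k+C\lambda_k\varrho_kv_k,\\
 v_{k+1}&\ge(1+\mu\lambda_k^3)v_k-C\lambda_k^2\varrho_ku_k,
\end{align*}
with constants that remain valid as $\mathcal N$ shrinks and $k_0$ grows.

Suppose that $v_{k_0}>u_{k_0}$. As long as $q_k:=u_k/v_k\le1$, we have
$v_{k+1}>0$ and
\[
 q_{k+1}\le(1-\mu\lambda_k)q_k+C\lambda_k\varrho_k .
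\]
We choose $\mathcal N$ and $k_0$ so that $C\varrho_k\le\mu$ here. Then $q_k\le1$
for all $k\ge k_0$. By convexity of the square,
$q_{k+1}^2\le(1-\mu\lambda_k)q_k^2+C\lambda_k\varrho_k^2$. In view
of~\eqref{eq:res}, the sums of $\lambda_k\varrho_k^2$ and of $\lambda_kq_k^2$
over $k_0\le k<K$ are both $O(T_K)$. So the sum of $\lambda_k^2\varrho_kq_k$ is
$o(T_K)$, and
\[
 \log v_K\ge\mu T_K-o(T_K)\to\infty .
\]
This is impossible inside $\mathcal N$. Therefore $v_{k_0}\le u_{k_0}$. The
states at time $k_0$ whose orbits stay in $\mathcal N$ thus lie on a Lipschitz
graph over a subset of $E$, and they form a null set in $\R^5$.

\medskip\noindent\emph{Step 4: back to the starting image.}
A step with row $a$ and count $b$ multiplies $y_j$ by
$\rho_j=1-\tau a_j+\tau a_jb/\ip ay$. Its Jacobian determinant is
\[
 \Bigl(\prod_j\rho_j\Bigr)
 \Bigl(1-\sum_j\frac{a_jy_j}{\ip ay}\cdot\frac{\tau a_jb}{\ip ay\rho_j}\Bigr).
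\]
This is positive, because $\tau a_j<1$ makes the last fraction less than one. So
preimages of null sets are null. By Step~2, a convergent orbit stays in
$\mathcal N$ from some time $k_0$ on. Taking the union over $k_0$ completes the
proof.
\end{proof}

Rescaling the columns of $R$ turns any positive starting image into the uniform
one, without otherwise changing the iteration. Giving each string its own copy of
the ten rays extends the example to any number of strings. With
Theorem~\ref{th:cubic} we obtain the following.

\begin{coro}
Fix the number of strings, and let $0<\lambda_k<1$, $\lambda_k\to0$ and
$\sum\lambda_k=\infty$. Then \textsc{saem}, with the customary scaling and a
uniform starting image, converges on every emission problem if and only if
$\sum\lambda_k^3<\infty$.
\end{coro}

\section{Worked Examples}

We complement the analysis with two small problems that can be solved exactly.
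They concern the two superiorization schemes applied to \textsc{saem}
in~\cite{hzm16}.

\subsection{Standard Superiorization}

Observe a $2\times2$ image $(x_{11},x_{12},x_{21},x_{22})$ from three directions,
with two strips in each view. The first four rays are the row and column sums.
The diagonal view has the rows $(1,\frac12,\frac12,0)$ and
$(0,\frac12,\frac12,1)$. Then $p_j=3$, and $\ker R$ is spanned by
$\nu=(1,-1,-1,1)$.

Let $b>0$ and suppose that $X^*$ is not a single point. It is then a segment with
direction $\nu$ whose inner points $z$ are positive. For \textsc{ramla},
formula~\eqref{eq:cramla} gives
\[
 \ip c\nu=\frac{e_5^2+e_6^2}{12},\qquad e_i=1-\frac{b_i}{(Rz)_i}.
\]
Since $\sum_i(Rz)_i=\sum_ib_i$, this is positive whenever the diagonal view does
not record exactly one third of the counts. If $\sum\lambda_k^2=\infty$, then by
Corollary~\ref{co:vertex} the iterates converge to the end of the segment at
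which $x_{11}$ or $x_{22}$ vanishes.

For instance, let $b=(N+1,N+1,N+1,N+1,N-2,N-2)$ with $N>2$, so that the relative
noise is arbitrarily small for large $N$. The constant image $N/2$ is a maximum
likelihood solution with zero total variation. Yet \textsc{ramla} converges to
the checkerboard $(0,N,N,0)$, which has the largest total variation in $X^*$. It
does so even when started at the constant image and superiorized by the standard
procedure.

\subsection{Proximal Superiorization}\label{sec:trap}

Now let $x^{k+1}$ minimize $\frac12\|x-x^{k+1/2}\|^2+\gamma_kTV(x)$ over
$\R^n_+$. We show that slowly decaying $\gamma_k$, even summable ones, can prevent
convergence to $X^*$.

Take a $4\times4$ image. Each of its rows $(x_1,x_2,x_3,x_4)$ is measured by the
four rays $x_1$, $x_1+x_2$, $x_1+x_3$, $x_1+x_4$, with counts $9,1,5,1$. The
objective is strictly convex. We use a single block and the customary scaling. Up
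to a constant factor in the stepsize, this is \textsc{saem} with one string per
ray.

\begin{prop}\label{pr:trap}
Let $\lambda_k\le1$, and suppose that $q_k:=\gamma_k/\lambda_k$ satisfies
\[
 q_k\le1/7,\qquad q_k\to0,\qquad q_{k+1}\ge(1-\lambda_k/9)q_k .
\]
If every row of $x^0$ is $(4,u,u,u)$ with $0<u\le3q_0$, then $\{x^k\}$ converges
to a point that is not optimal.
\end{prop}
\begin{proof}
We show by induction that all rows of $x^k$ equal $(h,u,u,u)$, with
$7/2\le h\le4$ and $0<u\le3q_k$. Drop the index $k$ and put $v:=h+u$. The rows
$y$ of $x^{k+1/2}$ are given by
\begin{gather*}
 y_1=(1-\lambda)h+\lambda\Bigl(4-\frac{7u}{4v}\Bigr),\\
 y_2=y_4=u\Bigl(1-\lambda+\frac\lambda v\Bigr),\qquad
 y_3=u\Bigl(1-\lambda+\frac{5\lambda}v\Bigr).
\end{gather*}
By uniqueness and symmetry, the proximal step also has equal rows. So it reduces
to one-dimensional total variation denoising on a cycle of length four. The
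optimality conditions are satisfied by $(h',u',u',u')$ with
\[
 h'=y_1-2\gamma,\qquad u'=(y_2+y_3+y_4+2\gamma)/3,
\]
provided that $h'>u'$ and $|y_3-u'|\le2\gamma$. Since $v\ge7/2$,
\[
 0<u'\le(1-\lambda/3)u+2\lambda q/3\le3q(1-\lambda/9)\le3q_{k+1}.
\]
Also $7u/(4v)+2q\le7q/2\le1/2$, so $7/2\le h'\le4$. Finally,
$y_3-u'=8\lambda u/(3v)-2\gamma/3$ lies in $[-2\gamma,2\gamma]$, because
$\lambda u\le3\gamma$. This completes the induction.

It follows that $u\to0$, and then that $h\to4$. At the limit,
$\partial f/\partial x_3=1-5/4<0$, so the limit is not optimal.
\end{proof}

The hypotheses hold for $\lambda_k=(k+k_0)^{-a}$ and $\gamma_k=(k+k_0)^{-a'}$
when $0<a<1$, $a'>a$ and $k_0$ is large. This includes the exponents used for the
proximal scheme in~\cite{hzm16}. The example also shows that Propositions~3 and~4
of that paper need an additional hypothesis, such as relative summability. Its
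Theorem~1, which concerns the stabilized scaling, is not affected.

\section{Conclusions}

\textsc{ramla} and \textsc{saem} need neither strict convexity nor square
summable stepsizes to converge on emission data. For $\lambda_k$ proportional to
$(k+1)^{-a}$ there are three regimes. If $1/2<a\le1$, the iterates always
converge. If $1/3<a\le1/2$, they always converge, and the limit minimizes
$\ip cx$ over the maximum likelihood set. If $0<a\le1/3$, the same is true for
generic data and a fixed order of processing, but it fails for some data. In the
last two regimes the standard superiorization does not change the face that is
selected.

These results are asymptotic. They say nothing about images obtained by early
stopping, for which the experiments of~\cite{hzm16} show a clear benefit from
superiorization. We also do not know whether Theorem~\ref{th:generic} holds for
stepsizes of unbounded variation, or when the strings are reshuffled at every
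cycle.

\end{document}
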